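\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\Gr{\mathcal{G}}
\newcommand\one{\mathbf{1}}
\newcommand\nrm[1]{\|#1\|_\infty}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mrs.\ Gerber's Lemma for Min-Entropy:\\ A Short Proof Using Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mrs.\ Gerber's lemma for min-entropy, due to Béguinot, Liu, Rioul, Cheng and Guilley, bounds the probability of guessing a sum of independent shares in a finite Abelian group when the shares leak independently. Its original proof combines rearrangement, majorization and a concavity analysis. In this paper, the lemma is obtained for any number of shares by integrating one linear inequality over the level sets of a distribution. A further refinement stated by the same authors is shown to fail in general. Its high-entropy case is proved by a short computation, which allows side information and needs no assumption on the noise level.
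\end{abstract}

\section{Introduction}

A masked implementation represents a sensitive value as a sum of $d+1$ random shares. A side-channel attacker sees a noisy version of each share and tries to recover the sum. The evaluator would like to bound her probability of success from measurements made on one share at a time.

The prototype of such bounds is Mrs.\ Gerber's lemma, proved by Wyner and Ziv~\cite{WZ} for the Shannon entropy of bits. Jog and Anantharam~\cite{JA} treated Abelian groups of order $2^n$, and Roullet and Rioul~\cite{RR} recently showed that the underlying convexity fails in $\mathbb{Z}_3$. For Rényi entropies, the binary case was studied by Hirche~\cite{Hirche}. A survey by Rioul and Béguinot~\cite{RB} gives a simple Fourier proof of the binary lemma and of some Rényi variants.\footnote{We know~\cite{RB} only through the account given in~\cite{RR}.}

Min-entropy is the order that measures the probability of success exactly. For this order, Béguinot et al.~\cite[Thms.~6 and~7]{BLRCG} established the lemma in every finite Abelian group. Their proof, the only one we know of, has three stages. First, the extremal pair of distributions is found by means of the rearrangement inequality, Schur-convexity and a majorization lemma. Next, the resulting piecewise bound is shown to be concave in each variable, so that side information can be added by Jensen's inequality. Finally, an induction with two cases handles $d+1$ shares.

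Our tool is instead the classical layer-cake formula~\cite[Thm.~1.13]{LL}, which writes a distribution as a mixture of flat ones. Reductions to flat distributions have been familiar for min-entropy since Chor and Goldreich~\cite{CG}, and two recent uses are close to ours. Cai and Zhu~\cite[Sec.~4]{CZ} bound the largest mass of a convolution layer by layer, in order to compare it with the Shannon entropies of the factors. Pääkkönen~\cite[Thm.~5]{Paa} integrates a bound that is affine in the size of a level set, in order to bound a guessing probability from below under additive integer noise.

\subsection*{Contributions}

We prove Theorems~6 and~7 of~\cite{BLRCG} in full, including the optimality of the former, and without appeal to any outside result. The three stages above are replaced by one inequality (Lemma~\ref{lem}): adding a share with guessing probability $p\geq\frac1{k+1}$ contracts the excess of the guessing probability over $\frac1{k+1}$ by an explicit factor. Because this inequality is affine, it can be averaged and iterated as it stands.

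We also examine the refinement stated in~\cite[Thm.~9]{BLRCG}. We give a counterexample in $\mathbb{Z}_4$, and prove the high-entropy case, which is the one applied to masking in~\cite{BLRCG}, for arbitrary independent leakages.

Section~\ref{sec-defs} fixes the notations. Section~\ref{sec-mgl} contains the whole proof of Mrs.\ Gerber's lemma. Section~\ref{sec-ref} deals with the refinement, and Section~\ref{sec-concl} closes with an open question.

\section{Preliminaries and Notations}\label{sec-defs}

\subsection{Framework}

Throughout, $(\Gr,\oplus)$ is an Abelian group of finite order $M\geq2$, and the pairs $(X_0,Y_0),\ldots,(X_d,Y_d)$ are independent. Each share $X_i$ has an arbitrary distribution on $\Gr$, and its leakage $Y_i$ takes values in an arbitrary measurable space. We write
\[
X=X_0\oplus\cdots\oplus X_d,\qquad \mathbf{Y}=(Y_0,\ldots,Y_d).
\]
For real functions on $\Gr$, let $\nrm{f}=\max_x|f(x)|$ and $(f*g)(x)=\sum_z f(x\ominus z)g(z)$. The indicator of a set $S$ is $\one_S$. Logarithms are in base~2.

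\subsection{Conditional Min-Entropy and Posteriors}

\begin{definition}[Conditional Min-Entropy]
The optimal probability of guessing $X$ from $Y$ is $\P_s(X|Y)=\E\max_x\P(X=x|Y)$, and $H_\infty(X|Y)=-\log\P_s(X|Y)$.
\end{definition}

Set $p_i=\P_s(X_i|Y_i)$. The posteriors $a_i(x)=\P(X_i=x|Y_i)$ are independent random probability mass functions (pmfs). Given $\mathbf{Y}$, the shares are independent with pmfs $a_0,\ldots,a_d$. Hence
\begin{equation}\label{eq-post}
p_i=\E\nrm{a_i},\qquad \P_s(X|\mathbf{Y})=\E\nrm{a_0*\cdots*a_d}.
\end{equation}

\section{Mrs.\ Gerber's Lemma from Level Sets}\label{sec-mgl}

\subsection{The Case of Two Summands}

\begin{theorem}[Béguinot et al.~{\cite[Thm.~6]{BLRCG}}]\label{thm-two}
Let $d=1$, $p=p_0$, $q=p_1$ and $k=\max\{\lfloor 1/p\rfloor,\lfloor 1/q\rfloor\}$. Then
\begin{equation}\label{eq-two}
\P_s(X|\mathbf{Y})\leq kpq+(1-kp)(1-kq)
\end{equation}
if $\frac1{k+1}\leq p,q\leq\frac1k$, and $\P_s(X|\mathbf{Y})\leq\min\{p,q\}$ otherwise. The bound is attained for every $\Gr$ and all $p,q\in[\frac1M,1]$.
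\end{theorem}

Both cases, and the extension to more summands, come from the following inequality. Note that it places no condition on $q$.

\begin{lemma}[Contraction]\label{lem}
Let $a,b$ be independent random pmfs on $\Gr$, with $p=\E\nrm a$ and $q=\E\nrm b$. Let $k\geq1$ be an integer such that $p\geq\frac1{k+1}$, and put
\[
\lambda=\min\bigl\{1,\;k((k+1)p-1)\bigr\}\in[0,1].
\]
Then
\begin{equation}\label{eq-lem}
\E\nrm{a*b}\leq\lambda q+\frac{1-\lambda}{k+1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $S\subseteq\Gr$ be a fixed set of size $n$. Each value of $a*\one_S$ is the mass that $a$ gives to a set of $n$ points, so it is at most $1$ and at most $n\nrm a$. Therefore
\begin{equation}\label{eq-set}
\E\nrm{a*\one_S}\leq\min\{1,np\}\leq\lambda+\frac{1-\lambda}{k+1}\,n.
\end{equation}
To check the second inequality, note that its right side is at least $1$ if $\lambda=1$ or $n\geq k+1$. In the remaining case, $p=\frac\lambda k+\frac{1-\lambda}{k+1}$ and $\frac nk\leq1$, so the right side is at least $np$.

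Now condition on $b$, which does not affect the law of $a$. The level sets $S_t=\{x:b(x)>t\}$ satisfy
\[
b=\int_0^{\nrm b}\one_{S_t}\,dt,\qquad 1=\int_0^{\nrm b}|S_t|\,dt,
\]
the second identity being the sum of the first over $\Gr$. (Both integrands are step functions.) By the triangle inequality and~\eqref{eq-set},
\begin{align*}
\E_a\nrm{a*b}&\leq\int_0^{\nrm b}\E_a\nrm{a*\one_{S_t}}\,dt\\
&\leq\lambda\nrm b+\frac{1-\lambda}{k+1}.
\end{align*}
Averaging over $b$ gives~\eqref{eq-lem}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-two}]
By symmetry let $q\leq p$, so that $\frac1{k+1}<q\leq\frac1k$. Apply Lemma~\ref{lem} to $a=a_0$ and $b=a_1$. If $p>\frac1k$, then $\lambda=1$ and the bound is $q$. If $p\leq\frac1k$, the bound is $k((k+1)p-1)q+1-kp$, which is the right side of~\eqref{eq-two}.

For equality, take constant leakages and list $\Gr$ as $g_1,\ldots,g_M$. Give $X_0$ mass $p$ at $g_1,g_2,\ldots$ for as long as possible, and put any remaining mass on the next element. Define $X_1$ in the same way with mass $q$ at $\ominus g_1,\ominus g_2,\ldots$ If $p\leq\frac1k$, both lists have exactly $k$ full masses, and $\P(X=0)=kpq+(1-kp)(1-kq)$. If $p>\frac1k$, then $X_0\in\{g_1,\ldots,g_k\}$, and $\P(X=0)=q$.
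\end{IEEEproof}

\begin{remark}
Equality is also possible with uniform shares. Add an independent uniform variable to each $X_i$ above and reveal it as $Y_i$. This only translates the posteriors, so the quantities in~\eqref{eq-post} are unchanged.
\end{remark}

\subsection{The Case of $d+1$ Summands}

\begin{theorem}[Béguinot et al.~{\cite[Thm.~7]{BLRCG}}]\label{thm-many}
Number the shares so that $p_0\leq\cdots\leq p_d$. Let $k=\lfloor1/p_0\rfloor$ and $r=\max\{i:p_i\leq\frac1k\}$. Then
\[
H_\infty(X|\mathbf{Y})\geq-\log\Bigl(\frac1{k+1}+\frac{k^r}{k+1}\prod_{i=0}^r((k+1)p_i-1)\Bigr).
\]
\end{theorem}

\begin{IEEEproof}
Let $e_i=\E\nrm{a_0*\cdots*a_i}-\frac1{k+1}$. Every $p_i$ exceeds $\frac1{k+1}$, so for $1\leq i\leq d$, Lemma~\ref{lem} applies to $a=a_i$ and $b=a_0*\cdots*a_{i-1}$. It reads $e_i\leq\lambda_ie_{i-1}$, where $\lambda_i=k((k+1)p_i-1)\geq0$ for $i\leq r$ and $\lambda_i=1$ for $i>r$. Thus
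\[
e_d\leq\lambda_1\cdots\lambda_d\,e_0=\frac{k^r}{k+1}\prod_{i=0}^r((k+1)p_i-1),
\]
which is the claim, by~\eqref{eq-post}.
\end{IEEEproof}

\begin{remark}
The integer $k$ appears because sets have integer size. For $p\leq\frac1k$, the right side of~\eqref{eq-set} is the line that meets $\min\{1,np\}$ at $n=k$ and $n=k+1$. It falls below that function only between these two values, where no level set can lie. The same line serves for every posterior $b$, whatever its largest mass. This is why neither an extremal distribution nor the concavity of the final bound has to be established.
\end{remark}

\section{The Refined Bound and Maximal Leakage}\label{sec-ref}

\subsection{A Counterexample for General $k$}

It is stated in~\cite[Thm.~9]{BLRCG} that, without side information, the factor $k^r$ in Theorem~\ref{thm-many} may be replaced by $1$ for even $r$ and by $k$ for odd $r$. This is false in that generality. Let $X_0,X_1,X_2$ be uniform on the subgroup $\{0,2\}$ of $\mathbb{Z}_4$. Then $p_i=\frac12$ and $k=r=2$, so the stated bound on $\max_x\P(X=x)$ is
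\[
\tfrac13+\tfrac13\bigl(\tfrac12\bigr)^3=\tfrac38.
\]
However, $X$ is uniform on $\{0,2\}$, and the true value is $\frac12$. The failure is not confined to the endpoint $p_i=\frac1k$. Mixing each pmf with a small amount of the uniform pmf on $\mathbb{Z}_4$ keeps $k=r=2$ and changes both sides continuously.

\subsection{The High-Entropy Bound with Side Information}

The formula for $k=M-1$ is correct. In fact, it holds for all values of the $p_i$, and with side information.

\begin{theorem}[Parity Bound]\label{thm-par}
Let $\kappa_d=1$ for even $d$ and $\kappa_d=M-1$ for odd $d$. For independent pairs $(X_i,Y_i)$,
\begin{equation}\label{eq-par}
M\,\P_s(X|\mathbf{Y})-1\leq\kappa_d\prod_{i=0}^d(Mp_i-1).
\end{equation}
The bound is attained for all $p_0,\ldots,p_d\in[\frac1M,\frac1{M-1}]$.
\end{theorem}

\begin{IEEEproof}
Let $u$ be the uniform pmf and $\delta_i=M\nrm{a_i}-1$. The function $\nrm{a_i}-a_i$ is nonnegative with total mass $\delta_i$, so it equals $\delta_ic_i$ for some pmf $c_i$. Equivalently,
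\begin{equation}\label{eq-split}
a_i=u-\delta_i(c_i-u).
\end{equation}
Convolving any pmf with $u$ gives $u$, so the cross terms vanish when these expressions are convolved (a standard fact, see e.g.~\cite[Eqn.~13]{RR}). With $c=c_0*\cdots*c_d$, we get
\[
a_0*\cdots*a_d=u+(-1)^{d+1}\delta_0\cdots\delta_d\,(c-u).
\]
The values of $M(c-u)$ lie in $[-1,M-1]$, hence
\[
M\nrm{a_0*\cdots*a_d}-1\leq\kappa_d\,\delta_0\cdots\delta_d.
\]
The $\delta_i$ are independent with means $Mp_i-1$, which proves~\eqref{eq-par}.

For equality, take constant leakages and define $a_i$ by~\eqref{eq-split}, with $\delta_i=Mp_i-1$ and $c_i=\one_{\{0\}}$. Then $a_i(0)=1-(M-1)p_i\in[0,p_i]$, and $a_i(x)=p_i$ for $x\neq0$. Moreover $c=\one_{\{0\}}$, so $M(c-u)$ takes both values $-1$ and $M-1$.
\end{IEEEproof}

For uniform $X$, the maximal leakage~\cite{IWK} equals $I_\infty(X;Y)=\log(M\,\P_s(X|Y))$. Theorem~\ref{thm-par} can then be rewritten as follows.

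\begin{corollary}[Maximal Leakage]
If the pairs $(X_i,Y_i)$ are independent and the shares are uniform, then
\[
I_\infty(X;\mathbf{Y})\leq\log\Bigl(1+\kappa_d\prod_{i=0}^d\bigl(2^{I_\infty(X_i;Y_i)}-1\bigr)\Bigr).
\]
\end{corollary}

For fixed $M$ and $d$, as all $I_\infty(X_i;Y_i)\to0$, the right side is $(1+o(1))\,\kappa_d(\ln2)^d\prod_iI_\infty(X_i;Y_i)$. This recovers~\cite[Thm.~10]{BLRCG} without its hypothesis that $\nrm{a_i}\leq\frac1{M-1}$ for every value of the leakage. Since $\kappa_d\leq(M-1)^d$, it also gives~\cite[Thm.~8]{BLRCG}.

\section{Conclusion and Perspectives}\label{sec-concl}

Mrs.\ Gerber's lemma for min-entropy rests on the fact that $n$ guesses succeed with probability at most $\min\{1,np\}$. Bounding this quantity by a line and integrating over level sets proves the lemma in every finite Abelian group, for any number of independent shares with independent leakages.

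The bounds are optimal for two shares (Theorem~\ref{thm-two}), and for any number of shares when all $p_i\leq\frac1{M-1}$ (Theorem~\ref{thm-par}). As in~\cite{BLRCG}, Theorem~\ref{thm-many} is not claimed to be optimal for $d\geq2$. We leave open the optimal bound for three or more shares at lower entropy, where the example in $\mathbb{Z}_4$ suggests that subgroups of order $k$ matter as well as those of order $k+1$.

\end{document}
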